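# The Exact Width for Optimizer-Induced Mode Connectivity: Muon Needs Quadratically Many Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer with decoupled weight decay confines its limit points to a norm ball. Zhang et al. (2026) showed that the interpolating two-layer ReLU networks in Muon's ball form a connected set at width $4P$, where the number $P$ of activation patterns is exponential in the rank of the data. We determine the exact worst-case width. For $n$ samples of rank $r\ge4$, it is $n+r(r+1)/2$ if $r<n$ and $n(n+1)/2+1$ if $r=n$. With one neuron fewer, connectivity fails on an open set of problems. The same threshold holds for every Schatten-$p$ constraint with $p>2$. It drops to $n+1$ at $p=2$, and for $p<2$ no width suffices. For AdamW, we replace the previous threshold $m^*$ by a bound that is at most $m^*/2+n$, and at most $n+1$ under weak weight decay.

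## 1 Introduction

Independently trained neural networks can often be joined by a curve of low loss (Garipov et al., 2018; Draxler et al., 2018). For two-layer networks, width gives a precise explanation. One more neuron than the number of samples connects the solutions, both without regularization (Nguyen, 2021) and with an $\ell_2$ penalty (Kim et al., 2024).

Zhang et al. (2026) asked whether connectivity survives when the curve must also respect the implicit bias of the optimizer. For Muon this bias is a bound on the spectral norm, and for AdamW it is a bound on each entry. They proved that it does survive in sufficiently wide networks. Their width for Muon is far above the classical one, however: on $n$ linearly independent inputs it is $2^{n+2}$. This leaves open whether the choice of optimizer changes the number of neurons needed.

We show that it does, and we compute the number. On $n\ge4$ linearly independent inputs, the worst-case width is $n+1$ under a Frobenius constraint and $n(n+1)/2+1$ under Muon's constraint. Our contributions are as follows.

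- **Connectivity at quadratic width.** For every dataset of $n$ samples and rank $r$, and every weight decay, Muon's solution set is connected at all widths $m\ge n+\binom{r+1}2$. For independent inputs, $m\ge\binom{n+1}2+1$ suffices (Section 3.2).
- **A matching disconnectivity construction.** For all $n\ge r\ge4$, these widths cannot be lowered by one neuron. The obstruction is a loss barrier that survives perturbation of the data and the weight decay (Section 3.3).
- **The Schatten family.** The exact threshold is the same for all $2<p\le\infty$. For $p<2$, a dataset of four points has a disconnected solution set at every width $m\ge2$ (Section 3.3).
- **A smaller width for AdamW and Signum.** We prove connectivity at width $n+\min\{m^*/2,\lceil\lambda^2\Gamma\rceil\}$, where $\lambda$ is the weight decay and $\Gamma$ depends only on the data (Section 3.4).

## 2 Background

### 2.1 Notation

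The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_j^\top$ and rank $r\ge1$, and the labels are $y\in\mathbb R^n$. A network $\theta=(W,\alpha)$ of width $m$ has neurons $\theta_i=(W_i,\alpha_i)\in\mathbb R^d\times\mathbb R$ and output $(XW)_+\alpha$. The distinct matrices $\operatorname{diag}\mathbf 1(Xh\ge0)$, $h\in\mathbb R^d$, are $D_1,\dots,D_P$.

The Schatten norm $\|W\|_{S_p}$ is the $\ell_p$ norm of the singular values. Thus $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms. We write $\mathbb S^r$ for the symmetric $r\times r$ matrices with the trace inner product, and $\mathbb S^r_+$ for the positive semidefinite ones. The empty set counts as path-connected.

### 2.2 Optimizers and Their Implicit Constraints

With weight decay $\lambda>0$, limits of AdamW satisfy an entrywise bound $1/\lambda$ (Xie and Li, 2024). Limits of a Lion-$\mathcal K$ method defined by a norm satisfy the same bound in the dual norm (Chen et al., 2024). For Muon this dual is the spectral norm (Chen et al., 2025). Following Zhang et al. (2026), we therefore study the regularized solution sets

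$$\mathcal O_p(m,\lambda)=\{(W,\alpha):(XW)_+\alpha=y,\ \|W\|_{S_p}\le1/\lambda,\ \|\alpha\|_2\le1/\lambda\},$$

$$\mathcal O_{\max}(m,\lambda)=\{(W,\alpha):(XW)_+\alpha=y,\ \max_{i,j}|W_{ij}|\le1/\lambda,\ \|\alpha\|_\infty\le1/\lambda\}.$$

Muon corresponds to $\mathcal O_\infty$, normalized momentum GD to $\mathcal O_2$, and AdamW and Signum to $\mathcal O_{\max}$. Intermediate Schatten norms are also used to design optimizers (Massena et al., 2026). Our results concern these sets and make no assumption on training dynamics.

### 2.3 Mode Connectivity

The closest work is Zhang et al. (2026). Their Theorem 3.1 connects $\mathcal O_2$ and $\mathcal O_\infty$ for $m\ge4P$. Their Theorem 3.2 connects $\mathcal O_{\max}$ above a threshold $m^*(X,y,\lambda)$, recalled in Section 3.4. Their disconnected example has width two. We know of no later improvement for Muon or AdamW. Other recent work treats barrier decay under an $\ell_1$ output penalty (Baturin, 2026) and $\ell_2$ penalties with one-dimensional inputs (Eshima and Yamada, 2026).

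For the $\ell_2$ penalty, Kim et al. (2024) prove connectivity at width $n+1$ and obtain isolated solutions from linearly independent neurons. They build on the convex reformulation of Pilanci and Ergen (2020) and the optimal polytope of Mishkin and Pilanci (2023). Our upper bound for $p=2$ is essentially theirs and is included for comparison. We use their polytope viewpoint throughout.

We borrow three further ideas. A local minimum with a zero neuron is global (Haeffele and Vidal, 2017). A spare neuron connects permutations (Simsek et al., 2021), which we use in the square-root form of Zhang et al. Finally, optimal ReLU neurons are described by zonotopes and max-cut problems (Bach, 2017; Wang and Pilanci, 2023).

## 3 Critical Widths Under Optimizer-Induced Constraints

### 3.1 Framework and Main Result

**Definition 3.1 (Critical width).** $M_p(n,r)$ is the least $M$ such that $\mathcal O_p(m,\lambda)$ is path-connected for all $m\ge M$, all $\lambda>0$, and all datasets with $n$ samples and rank $r$.

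**Theorem 3.1 (Exact critical width).** *Let $2\le r\le n$ and $r\ne3$. For Muon, and more generally for every $2<p\le\infty$,*

$$M_p(n,r)=\begin{cases}n+\binom{r+1}2,&r<n,\\[2pt] \binom{n+1}2+1,&r=n.\end{cases}$$

*In contrast, $M_2(n,r)=n+1$. The upper bounds hold for every rank.*

Theorems 3.2 and 3.3 below give the two directions. All proofs are in Appendix A.

The upper bound improves on $4P$ for every dataset. Indeed, deleting zero rows and positive multiples of other rows does not change a nonempty solution set. After this deletion $P\ge\max\{n,2^r\}$, so our width is at most $2P$. On $100$ independent inputs, the width falls from $2^{102}$ to $5051$.

### 3.2 Intra-Optimizer Connectivity at Quadratic Width

Fix $p\ge2$. We may assume $\lambda=1$ and $d=r$ (Appendix A.2). Define the *features* of a neuron and of a network by

$$\Phi(w,a)=\big(a(Xw)_+,\,ww^\top,\,a^2\big),\qquad \Phi(\theta)=\sum_i\Phi(\theta_i)=\big((XW)_+\alpha,\,WW^\top,\,\|\alpha\|_2^2\big).$$

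Membership in $\mathcal O_p$ depends only on $\Phi(\theta)$. Since $\Phi(\sqrt c\,\xi)=c\,\Phi(\xi)$ for $c\ge0$, rescaling neurons acts linearly on features.

Given neurons $\xi_1,\dots,\xi_J$, a *realization* of $c\in\mathbb R^J_{\ge0}$ is a width-$m$ network consisting of the neurons $\sqrt{c_i}\,\xi_i$, $i\in\operatorname{supp}c$, in any order and padded with zeros.

**Lemma 3.1 (Lifting paths).** *Let $c:[0,1]\to\mathbb R^J_{\ge0}$ be a polygonal path with $|\operatorname{supp}c(t)|\le m$ for all $t$ and $|\operatorname{supp}c(1)|<m$. Any realization of $c(0)$ can be joined to any realization of $c(1)$ by a path with the following property. For each network on the path there is a $t$ such that its features are $\sum_ic_i(t)\Phi(\xi_i)$ and each of its neurons has the form $\sqrt s\,\xi_i$ with $0\le s\le c_i(t)$.*

The features lie in a space of dimension $n+\binom{r+1}2+1$, so Carathéodory's theorem already suggests a quadratic bound. The exact bound comes from additional linear relations, which we count by

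$$\kappa(X)=\dim\{\Delta X:\Delta\text{ diagonal},\ \operatorname{col}(\Delta X)\subseteq\operatorname{col}(X)\}.$$

Always $\kappa(X)\ge1$, and $\kappa(X)=n$ if $r=n$. Put

$$N=n+\tbinom{r+1}2-\kappa(X).$$

The relations appear at local minima of a penalized problem. Let

$$\mathcal B=\{G\in\mathbb S^r_+:\|G\|_{S_{p/2}}\le1\},\qquad\mathcal C=\{y\}\times(\mathcal B-\mathbb S^r_+)\times(-\infty,1].$$

Since $p\ge2$, the set $\mathcal B$ is compact and convex, so $\mathcal C$ is closed and convex. Schatten norms are monotone on $\mathbb S^r_+$, so $\mathcal O_p(m,1)=\{\theta:\Phi(\theta)\in\mathcal C\}$. For $z=(f,G,b)$ and $\varepsilon>0$, set

$$\rho(z)=\|z\|^2+\operatorname{tr}G+b,\qquad\Psi_\varepsilon(z)=\operatorname{dist}(z,\mathcal C)^2+\varepsilon\rho(z),\qquad F_\varepsilon=\Psi_\varepsilon\circ\Phi.$$

**Lemma 3.2.** *At a local minimizer of $F_\varepsilon$, of any width, the features of the neurons span a space of dimension at most $N$.*

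This lemma is used twice. It frees a neuron in every component of a sublevel set, and it limits the number of neurons needed to pass between two global minimizers.

**Proposition 3.1.** *The minimum of $F_\varepsilon$ over all widths is attained at width $N$. For $m\ge N+1$, every set $\{F_\varepsilon<\tau\}$ of width-$m$ networks is path-connected.*

Letting $\varepsilon\to0$ gives the upper bound.

**Theorem 3.2 (Intra-optimizer connectivity for Muon and Schatten constraints).** *Let $2\le p\le\infty$. For all $X,y,\lambda$, the set $\mathcal O_p(m,\lambda)$ is path-connected when $m\ge N+1$. If it is nonempty at some width, it is nonempty at every width $m\ge N$. For $p=2$, both statements hold with $n$ in place of $N$.*

### 3.3 Disconnectivity One Neuron Below the Threshold

We construct a solution in which no neuron can move. Each neuron will point to a local maximum of $w\mapsto\sum_j(x_j^\top w)_+$ on the unit sphere, and all these maxima will have the same value.

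**Definition 3.2 (Contact points).** A unit vector $u$ is a *contact point* of $X$ if $x_j^\top u\ne0$ for all $j$ and

$$u=\sum_{j:\,x_j^\top u>0}x_j.$$

We write $\psi(u)=((Xu)_+,uu^\top)$.

For $p=2$, only the $n$ labels restrict the sizes of such neurons. For $p>2$, the constraint also fixes the entire Gram matrix $WW^\top$. This is the source of the quadratic term.

**Proposition 3.2 (Rigidity).** *Let $u_1,\dots,u_m$ be contact points of $X\in\mathbb R^{n\times r}$, and put*

$$H=\frac1m\sum_iu_iu_i^\top,\qquad y=\frac1m\sum_i(Xu_i)_+.$$

*If $2<p\le\infty$, assume that $H\succ0$ and the $\psi(u_i)$ are linearly independent, and let $R=H^{1/2-1/p}$. If $p=2$, assume that the $(Xu_i)_+$ are linearly independent, and let $R=I$. Then the network $\theta^0$ with neurons $(R^{-1}u_i,1)/\sqrt m$ is an isolated point of $\mathcal O_p(m,1)$ for the dataset $(XR,y)$.*

It remains to find enough independent contact points. For $r=n$ we obtain them from a clique facet of the Boolean quadric polytope (Padberg, 1989). For $r<n$ we add short chords of a great circle as inputs, followed by one input that makes all inputs sum to zero.

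**Proposition 3.3.** *Let $2\le r\le n$ and $r\ne3$. There are $X\in\mathbb R^{n\times r}$ of rank $r$ and a finite set $\mathcal U$ of its contact points such that, as $u$ ranges over $\mathcal U$:*

*i) the $(Xu)_+$ span $\mathbb R^n$ and the $uu^\top$ span $\mathbb S^r$;*

*ii) the $\psi(u)$ span a space of dimension $\binom{n+1}2$ if $r=n$, and $n+\binom{r+1}2-1$ if $r<n$;*

*iii) $|\mathcal U|$ exceeds this dimension if $r<n$ or $n\ge6$.*

**Theorem 3.3 (Sharpness).** *Let $2\le r\le n$, $r\ne3$ and $2\le p\le\infty$. Let $m$ be one less than the value stated in Theorem 3.1. For some $X\in\mathbb R^{n\times r}$ of rank $r$ and some $y$, the set $\mathcal O_p(m,1)$ is disconnected. Moreover:*

*i) If $p>2$, and $r<n$ or $n\ge6$, it is disconnected even modulo permutations of the neurons.*

*ii) There are $\beta>0$ and a nonempty open set of triples $(X,y,\lambda)\in\mathbb R^{n\times r}\times\mathbb R^n\times\mathbb R_{>0}$ for which $\mathcal O_p(m,\lambda)$ contains two points separated by a barrier: every path between them that obeys the norm constraints passes through a point with $\|(XW)_+\alpha-y\|_2\ge\beta$.*

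Theorem 3.2 uses $p\ge2$ to make the constraint convex in $WW^\top$. This condition is necessary, so connectivity at large width does not extend to the whole Lion-$\mathcal K$ family.

**Proposition 3.4.** *Let $X=[I_2;-I_2]/\sqrt2$ and $y=\frac14\mathbf 1$. For $1\le p<2$, the set $\mathcal O_p(m,1)$ is disconnected for every $m\ge2$, even modulo permutations.*

### 3.4 Intra-Optimizer Connectivity for AdamW and Signum

In this section we assume that some two-layer network interpolates $(X,y)$. The entrywise constraint limits the contribution of each neuron, so the width must grow with $\lambda$. Let $C_i=\{u:(2D_i-I)Xu\ge0\}$. On this closed cone, $(Xu)_+=D_iXu$.

**Definition 3.3 (Budget polyhedron).** Let $\Pi$ be the set of $(a,b)\in\mathbb R^{2P}$ for which there exist $u_i,v_i\in C_i$ with

$$\sum_iD_iX(u_i-v_i)=y,\qquad\|u_i\|_\infty\le a_i,\qquad\|v_i\|_\infty\le b_i.$$

Let $\Gamma=\Gamma(X,y)$ be the largest $\ell_1$ norm of a vertex of $\Pi$.

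This is a closed version of a set used by Zhang et al. (2026). To state their threshold, let $Z$ consist of the integer vectors $z$ for which $z/\lambda^2\in\Pi$ can be witnessed with every nonzero $u_i,v_i$ having pattern exactly $D_i$. Then $m^*$ is twice the largest $\ell_1$ norm of a coordinatewise minimal element of $Z$. Their explicit estimate for it is $4P(1+\lambda^2M)$, with $M$ depending on the data.

**Theorem 3.4 (Intra-optimizer connectivity for AdamW and Signum).** *The set $\mathcal O_{\max}(m,\lambda)$ is nonempty and path-connected whenever*

$$m\ge n+\min\{m^*/2,\ \lceil\lambda^2\Gamma\rceil\}.$$

This improves on $m^*$ whenever $m^*>2n$, and it gives width $n+1$ whenever $\lambda^2\Gamma\le1$. The saving comes from exchanging neurons one at a time, so that two complete solutions never have to fit in the network together.

The next proposition shows that the bound can be attained, that the term $n$ cannot be lowered by more than two, and that no function of $n$, $d$ and the smallest feasible width can replace the bound.

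**Proposition 3.5.** *The set $\mathcal O_{\max}(m,\lambda)$ can be disconnected in each of the following situations:*

*i) $n=2$, $\lambda^2\Gamma$ is any positive integer, and $m=n+\lambda^2\Gamma-1$;*

*ii) $n\ge4$, $\lambda^2\Gamma\le1$, and $m=n-2$;*

*iii) $n=d=3$, $\mathcal O_{\max}(3,\lambda)\ne\emptyset$, and $m\ge3$ is arbitrary.*

## 4 Conclusion and Future Work

The width that guarantees intra-optimizer connectivity depends on the optimizer. Among Schatten constraints, no width suffices below $p=2$, the width is linear at $p=2$, and it is quadratic in the rank above $p=2$. For Muon we have determined it exactly at every rank $r\ge4$.

Several questions remain. Our construction does not cover rank three. For AdamW, we have shown that the bound is attained only when $n=2$. Our lower bounds are worst-case statements, and it would be interesting to know whether Muon also needs quadratic width on random data.

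## A Proofs in Section 3

### A.1 Standard facts

We use the following results.

- **(F1)** The edge graph of a polytope is connected. Given a linear objective, every vertex is joined to every minimizing vertex by an edge path along which the objective does not increase.
- **(F2)** A connected set definable in the real exponential field is path-connected (Wilkie, 1996; van den Dries, 1998, Chapters 3 and 6). This applies to every $\mathcal O_p(m,\lambda)$. For $p=\infty$ the set is semialgebraic, and the fact is classical.
- **(F3)** For $1<s<\infty$, the norm $\|\cdot\|_{S_s}$ is strictly convex and its dual is $\|\cdot\|_{S_{s/(s-1)}}$ (McCarthy, 1967).

We also use an elementary count. Consider a polytope defined by equations $Lc=z$ and bounds on individual coordinates. If $c$ lies on a face of dimension $e$, then

$$\#\{i:c_i\text{ is not at a bound}\}\le\operatorname{rank}L+e.\tag{1}$$

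Indeed, $c$ can move in both directions along any vector of $\ker L$ supported on these coordinates, so all such vectors are parallel to the face.

### A.2 The upper bound

**Normalization.** The map $\theta\mapsto\lambda\theta$ replaces $(y,\lambda)$ by $(\lambda^2y,1)$. Let the columns of $V\in\mathbb R^{d\times r}$ be an orthonormal basis of the row space of $X$. The path $((1-t)I+tVV^\top)W$ preserves $XW$ and does not increase any Schatten norm. It ends among the solutions of the form $W=VW'$, which form a copy of the solution set for $XV$. Also $\kappa(XV)=\kappa(X)$. Hence we may assume $\lambda=1$ and $d=r$.

**Proof of Lemma 3.1.** On each segment of the polygonal path, the union of the supports of the endpoints is the support of the midpoint, so it has at most $m$ elements. Assign the entering indices to empty slots and use the neurons $\sqrt{c_i(t)}\,\xi_i$. This leads to some realization of $c(1)$, which has an empty slot.

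A neuron $\xi$ can be moved into an empty slot along $(\sqrt{1-s}\,\xi,\sqrt s\,\xi)$, $s\in[0,1]$. This keeps $\Phi$ constant and enlarges no neuron beyond $\xi$. Three such moves exchange two neurons, so we can reach every realization of $c(1)$. ∎

**Proof of Lemma 3.2.** The function $\Psi_\varepsilon$ is strictly convex and continuously differentiable. Let $(\nu,Q,q)$ be its gradient at $\Phi(\theta)$, where $\theta$ is the local minimizer.

The set $\mathcal C$ is stable under subtracting $(0,G',b')$ with $G'\succeq0$ and $b'\ge0$. Hence the distance to $\mathcal C$ is nondecreasing in these directions. Adding the gradient of $\varepsilon\rho$, and using $WW^\top\succeq0$ and $\|\alpha\|_2^2\ge0$, gives

$$Q\succeq\varepsilon I,\qquad q\ge\varepsilon.$$

Fix a neuron and write $\Phi(\theta_i)=(f,G,b)$. Replacing $\alpha_i$ by $(1+t)\alpha_i$ and differentiating at $t=0$ gives

$$\nu^\top f+2qb=0.\tag{2}$$

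Since $X$ has full column rank, the matrices $T$ with $XT=\Delta X$ for some diagonal $\Delta$ form a space of dimension $\kappa=\kappa(X)$. Choose a basis $T_1,\dots,T_\kappa$, with corresponding $\Delta_1,\dots,\Delta_\kappa$. For small $|t|$ the diagonal matrix $I+t\Delta_l$ is positive, so

$$(X(I+tT_l)W_i)_+=(I+t\Delta_l)(XW_i)_+.$$

Replacing $W_i$ by $(I+tT_l)W_i$ therefore changes the features polynomially in $t$. Differentiating gives

$$\nu^\top\Delta_lf+\langle QT_l+T_l^\top Q,\,G\rangle=0,\qquad l=1,\dots,\kappa.\tag{3}$$

The $\kappa+1$ linear functionals in (2) and (3) do not depend on $i$. It suffices to show that they are independent, since their common kernel then has dimension $N$.

In a vanishing linear combination, the coefficient of (2) is zero, because only (2) involves $b$. The remaining coefficients give a pair $T,\Delta$ with $XT=\Delta X$ and $QT+T^\top Q=0$. Since $T^\top x_j=\Delta_{jj}x_j$,

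$$0=x_j^\top(TQ^{-1}+Q^{-1}T^\top)x_j=2\Delta_{jj}\,x_j^\top Q^{-1}x_j$$

for every $j$. Thus $\Delta X=0$, so $T=0$ and all coefficients vanish. ∎

**Proof of Proposition 3.1.** Let $m\ge N+1$ and let $U$ be a component of $\{F_\varepsilon<\tau\}$. It is open and path-connected. It is bounded because $F_\varepsilon(\theta)\ge\varepsilon\|\theta\|^2$.

*Step 1: $U$ contains a sparse global minimizer.* Let $\theta$ minimize $F_\varepsilon$ on $\overline U$. Then $F_\varepsilon(\theta)<\tau$, so $\theta\in U$ and $\theta$ is a local minimizer. By the conic Carathéodory theorem,

$$\Phi(\theta)=\sum_ic_i\Phi(\theta_i)$$

for some $c\ge0$ such that the $\Phi(\theta_i)$ with $c_i>0$ are linearly independent. By Lemma 3.2 there are at most $N$ of them. The path with neurons $\sqrt{1-t+tc_i}\,\theta_i$ keeps $\Phi$ constant, so it consists of minimizers on $U$. We may thus assume that $\theta$ has at most $N$ nonzero neurons and that their features are independent.

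Let $g=\nabla\Psi_\varepsilon(\Phi(\theta))$. Replacing a zero neuron by $\sqrt t\,\xi$ for small $t>0$ shows that $\langle g,\Phi(\xi)\rangle\ge0$ for every neuron $\xi$. Rescaling all of $\theta$ shows that $\langle g,\Phi(\theta)\rangle=0$. For a network $\theta'$ of any width, convexity now gives

$$F_\varepsilon(\theta')\ge F_\varepsilon(\theta)+\langle g,\Phi(\theta')-\Phi(\theta)\rangle\ge F_\varepsilon(\theta).$$

So $\theta$ is a minimizer over all widths. Taking any $\tau>F_\varepsilon(0)$ proves the first assertion.

*Step 2: any two such minimizers are connected.* Let $\theta,\theta'$ be obtained from two components in this way. The width-$2m$ network $(\theta,\theta')/\sqrt2$ has features $(\Phi(\theta)+\Phi(\theta'))/2$. Strict convexity forces $\Phi(\theta)=\Phi(\theta')=:z^*$, so this wider network is also a minimizer.

List the nonzero neurons of $\theta$ and $\theta'$ together as $\xi_1,\dots,\xi_J$. Lemma 3.2, applied at width $2m$, shows that all their features span a space of dimension at most $N$. The set

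$$\Big\{c\ge0:\sum_ic_i\Phi(\xi_i)=z^*\Big\}$$

is a polytope, because $\sum_ic_i\|\xi_i\|^2$ is constant on it. By the independence in Step 1, $\theta$ and $\theta'$ realize vertices of this polytope. Join them by an edge path using (F1). By (1), every point of this path has support at most $N+1\le m$. Lemma 3.1 joins $\theta$ to $\theta'$ with $\Phi$ constant, so the two components coincide. ∎

**Proof of Theorem 3.2.** The set $\mathcal O=\mathcal O_p(m,1)$ is compact, and we may assume it is nonempty. Choose $\tau>\max_{\mathcal O}\rho\circ\Phi$. By Proposition 3.1, $U_\varepsilon=\{F_\varepsilon<\varepsilon\tau\}$ is path-connected. It contains $\mathcal O$, and its points satisfy

$$\|\theta\|^2<\tau,\qquad\operatorname{dist}(\Phi(\theta),\mathcal C)^2<\varepsilon\tau.\tag{4}$$

Suppose that $\mathcal O$ is the union of two nonempty compact sets $A_1,A_2$ at distance $2\eta>0$. Each $U_\varepsilon$ then contains a point at distance exactly $\eta$ from $A_1$. By (4), these points have a limit point in $\mathcal O$ as $\varepsilon\to0$. It lies in neither $A_1$ nor $A_2$, a contradiction. So $\mathcal O$ is connected, and it is path-connected by (F2).

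If a solution $\theta'$ exists at some width, take $\tau>\rho(\Phi(\theta'))$. The width-$N$ minimizers from Proposition 3.1 satisfy (4), and any of their limit points is a solution of width $N$. Padding with zeros gives all larger widths.

For $p=2$, use the scalar feature $\|w\|_2^2$ in place of $ww^\top$, with $\mathcal B=[0,1]$. The feature space has dimension $n+2$. Relation (2) and the relation $\nu^\top f+2QG=0$, obtained by rescaling $W_i$, are independent. So Lemma 3.2 holds with $n$ in place of $N$, and the rest of the argument is unchanged. ∎

### A.3 The lower bound

**Proof of Proposition 3.2.** The network $\theta^0=(W^0,\alpha^0)$ fits $y$, and it has $\|\alpha^0\|_2=1$ and $W^0W^{0\top}=H^{2/p}$. For $p=\infty$ this matrix is $I$. Since $\operatorname{tr}H=1$, the network belongs to $\mathcal O_p(m,1)$.

Every $W$ with $\|W\|_{S_p}\le1$ satisfies

$$\operatorname{tr}(R^2WW^\top)\le1,\tag{5}$$

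and for $p>2$ equality forces $WW^\top=H^{2/p}$. For $p=2$, (5) is the constraint itself. For $p=\infty$, both claims follow from $R^2=H\succ0$ and $WW^\top\preceq I$. For $2<p<\infty$, they follow from (F3), because $\|R^2\|_{S_{p/(p-2)}}=1$ and $H^{2/p}$ attains equality.

Now let $(W,\alpha)$ be a solution close to $\theta^0$, and put $z_i=RW_i$. Then $\alpha_i>0$, and $Xz_i$ has the same strict signs as $Xu_i$. The contact condition gives $\mathbf 1^\top(Xz_i)_+=u_i^\top z_i$ and $\mathbf 1^\top y=1$. Summing the interpolation equations yields $\sum_i\alpha_iu_i^\top z_i=1$. Therefore

$$\sum_i\|z_i-\alpha_iu_i\|_2^2=\operatorname{tr}(R^2WW^\top)-2+\|\alpha\|_2^2\le0.$$

So $z_i=\alpha_iu_i$, and equality holds in (5). The interpolation equations become

$$\sum_i\alpha_i^2(Xu_i)_+=y.$$

If $p>2$, we also have

$$\sum_i\alpha_i^2u_iu_i^\top=RWW^\top R=H.$$

In either case the independence assumption gives $\alpha_i^2=1/m$ for all $i$. Hence $(W,\alpha)=\theta^0$. ∎

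**Proof of Proposition 3.3.**

*Step 1: independent inputs.* Put $k=\lceil r/2\rceil$. Since $2k+1>r$, there is a basis $x_1,\dots,x_r$ of $\mathbb R^r$ with Gram matrix

$$A=\frac{(2k+1)I-\mathbf 1\mathbf 1^\top}{k(k+1)}.$$

Throughout, $E$ denotes a subset of $\{1,\dots,r\}$ of size $k$ or $k+1$, with indicator vector $\mathbf 1_E$. Let $u_E=\sum_{j\in E}x_j$. Then

$$\|u_E\|_2^2=\frac{|E|(2k+1-|E|)}{k(k+1)}=1,\qquad x_j^\top u_E=\frac{(2k+1)\mathbf 1(j\in E)-|E|}{k(k+1)}.$$

The last quantity is positive for $j\in E$ and negative otherwise. So each $u_E$ is a contact point of these $r$ inputs. Also

$$(x_1+\dots+x_r)^\top u_E=\frac{|E|(2k+1-r)}{k(k+1)}>0.\tag{6}$$

We claim that the $\mathbf 1_E\mathbf 1_E^\top$, and hence the $u_Eu_E^\top$, span $\mathbb S^r$. Suppose $B\in\mathbb S^r$ satisfies $\mathbf 1_E^\top B\mathbf 1_E=0$ for all $E$. Comparing $E$ with $E\cup\{j\}$ gives

$$B_{jj}+2\sum_{i\in E}B_{ij}=0\qquad(|E|=k,\ j\notin E).$$

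If $r\ge4$, then $k\le r-2$, and exchanging one element of $E$ shows that $B_{ij}$ is the same for all $i\ne j$. By symmetry all off-diagonal entries have a common value $b$. This also holds trivially for $r=2$. It follows that $B_{jj}=-2kb$. For $|E|=k$ we get $0=\mathbf 1_E^\top B\mathbf 1_E=-k(k+1)b$, so $B=0$, proving the claim.

If $n=r$, take $\mathcal U=\{u_E\}$. The vector $(Xu_E)_+$ is a positive multiple of $\mathbf 1_E$, which gives (i). It also equals the diagonal of $A\mathbf 1_E\mathbf 1_E^\top$, a fixed linear function of $u_Eu_E^\top$, which gives (ii). For $r\ge6$ we have $3\le k+1\le r-2$, so $|\mathcal U|=\binom{r+1}{k+1}>\binom{r+1}2$, which gives (iii).

*Step 2: a direction leading away from the other contact points.* From now on $n>r$. Let $v_0=u_{\{1,\dots,k\}}$. Define $\tilde\eta\in\mathbb R^r$ by $\tilde\eta_j=-(r-k)$ for $j\le k$ and $\tilde\eta_j=-(k+1)$ for $j>k$. With $e=2k+1-r>0$,

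$$(A\tilde\eta)_j=\begin{cases}0,&j\le k,\\-\frac{(2k+1)e}{k(k+1)},&j>k,\end{cases}\qquad x_j^\top v_0=\begin{cases}\frac1k,&j\le k,\\-\frac1{k+1},&j>k.\end{cases}$$

Hence $\tilde\eta^\top A\tilde\eta=(r-k)(2k+1)e/k$ and $\sum_j\tilde\eta_j^2x_j^\top v_0=-(r-k)e$. Put $\eta=\tilde\eta/\sqrt{\tilde\eta^\top A\tilde\eta}$ and $h=\sum_j\eta_jx_j$. Then $h$ is a unit vector with

$$h^\top v_0=0,\qquad h^\top u_E<0\ \text{ for }u_E\ne v_0,\qquad\sum_j\eta_j^2x_j^\top v_0=-\frac k{2k+1}.\tag{7}$$

*Step 3: the remaining inputs.* Let $\ell=n-r-1\ge0$, and let $\delta>0$ be small. For $1\le t\le\ell$, define

$$v_t=\cos(t\delta)\,v_0+\sin(t\delta)\,h,\qquad h_t=-\sin\big((t-\tfrac12)\delta\big)v_0+\cos\big((t-\tfrac12)\delta\big)h.$$

Add the inputs

$$x_{r+t}=v_t-v_{t-1}=2\sin(\delta/2)\,h_t\quad(1\le t\le\ell),\qquad x_n=-\sum_{j<n}x_j.$$

Let $\mathcal U$ consist of all $\pm u_E$ and all $\pm v_t$. As $\delta\to0$, we have $v_t\to v_0$, $h_t\to h$ and $x_n\to-(x_1+\dots+x_r)$. Moreover,

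$$h_s^\top v_t=\sin\big((t-s+\tfrac12)\delta\big).$$

Together with (6) and (7), this gives the following for small $\delta$, with all inner products nonzero.

- At $u_E$, the active inputs are the $x_j$ with $j\in E$. Their sum is $u_E$.
- At $v_t$, they are $x_1,\dots,x_k$ and $x_{r+1},\dots,x_{r+t}$. Their sum is $v_t$.
- At the negative of any of these points $u$, the active set is the complement. Its sum is $-u$, because all inputs sum to zero.

Thus $\mathcal U$ consists of contact points. Their active sets are distinct, so

$$|\mathcal U|\ge2\tbinom{r+1}2+2\ell>\tbinom{r+1}2+r+\ell=n+\tbinom{r+1}2-1.$$

This will give (iii) once (ii) is proved.

*Step 4: the dimension.* A linear functional vanishing on all $\psi(u)$ is a pair $(\nu,B)\in\mathbb R^n\times\mathbb S^r$ with

$$\sum_j\nu_j(x_j^\top u)_+=u^\top Bu\qquad(u\in\mathcal U).\tag{8}$$

By the contact condition, $(\mathbf 1,I)$ is such a pair. We show that $\nu_n=0$ forces $(\nu,B)=0$. Every solution of (8) is then a multiple of $(\mathbf 1,I)$. This proves (ii), and the case $B=0$ proves the remaining part of (i).

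Assume $\nu_n=0$ and put $\mu_s=2\sin(\delta/2)\,\nu_{r+s}$. Subtract (8) at $-u$ from (8) at $u$. Since $\mathcal U$ spans $\mathbb R^r$,

$$\sum_{j\le r}\nu_jx_j+\sum_{s\le\ell}\mu_sh_s=0.\tag{9}$$

Define a linear map $L$ by $Lx_j=\nu_jx_j$ for $j\le r$. At $u_E$, equation (8) reads $u_E^\top Lu_E=u_E^\top Bu_E$. By Step 1, $B=(L+L^\top)/2$. At $v_t$, equation (8) then becomes

$$\sum_{s\le t}\mu_s\frac{\sin((t-s+\frac12)\delta)}\delta=v_t^\top L\,\frac{v_t-v_0}\delta\qquad(1\le t\le\ell).\tag{10}$$

Equations (9) and (10) form a square homogeneous system in $\nu_1,\dots,\nu_r,\mu_1,\dots,\mu_\ell$. Its coefficients extend continuously to $\delta=0$, so it suffices to show that the limiting system is nonsingular.

Let $\sigma_t=\sum_{s\le t}\mu_s$, with $\sigma_0=0$. In the limit, (9) gives $\nu_j=-\sigma_\ell\eta_j$. By (7), the limit of (10) is

$$\sum_{s\le t}\mu_s(t-s+\tfrac12)=t\,v_0^\top Lh=t\,\frac k{2k+1}\,\sigma_\ell.$$

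Taking differences in $t$ gives

$$\sigma_{t-1}+\sigma_t=\frac{2k}{2k+1}\,\sigma_\ell\qquad(1\le t\le\ell).$$

So $\sigma_t=0$ for even $t$, and $\sigma_t=\frac{2k}{2k+1}\sigma_\ell$ for odd $t$. Setting $t=\ell$ gives $\sigma_\ell=0$ in both cases. Hence all $\sigma_t$, $\mu_s$ and $\nu_j$ vanish.

The system is therefore nonsingular for small $\delta$. For such $\delta$ we get $\nu=0$, and then $B=0$. ∎

**Proof of Theorem 3.3.** Take $X$ and $\mathcal U$ from Proposition 3.3. If $p>2$, choose $u_1,\dots,u_m\in\mathcal U$ so that the $\psi(u_i)$ form a basis of $\operatorname{span}\psi(\mathcal U)$. The $u_iu_i^\top$ then span $\mathbb S^r$, so $H\succ0$. If $p=2$, choose them so that the $(Xu_i)_+$ form a basis of $\mathbb R^n$. In both cases $m$ has the required value and the $(Xu_i)_+$ span $\mathbb R^n$.

Proposition 3.2 gives an isolated solution $\theta^0$ for $(XR,y)$. Its $m\ge2$ neurons are distinct, so exchanging two of them gives another solution. Thus the solution set is disconnected.

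i) By Proposition 3.3(iii), there is $u'\in\mathcal U\setminus\{u_1,\dots,u_m\}$. Write $\psi(u')=\sum_i\gamma_i\psi(u_i)$. Taking traces gives $\sum_i\gamma_i=1$. Let $t=1/(m\max_i\gamma_i)$. Assign the weight $c_{u'}=t$ to $u'$ and the weight $c_{u_i}=1/m-t\gamma_i$ to $u_i$.

These weights are nonnegative, they sum to one, and at least one is zero. The neurons $\sqrt{c_u}\,(R^{-1}u,1)$ therefore fit in width $m$ and have the same total features as $\theta^0$. This solution uses the direction $R^{-1}u'$, so it is not a permutation of $\theta^0$. All permutations of $\theta^0$ are isolated, which proves (i).

ii) Choose a closed ball around $\theta^0$ containing no other solution, and let $\Sigma$ be its boundary. By compactness there is $\beta>0$ such that

$$\|(X'W)_+\alpha-y'\|_2+\big(\max\{\|W\|_{S_p},\|\alpha\|_2\}-1/\lambda'\big)_+\ge\beta\quad\text{on }\Sigma$$

for all $(X',y',\lambda')$ in an open neighborhood of $(XR,y,1)$. Fix $\lambda<1$ with $(XR,y,\lambda)$ in this neighborhood.

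For this triple, $\theta^0$ satisfies the norm constraints strictly, and $(XRW^0)_+$ has rank $n$. So every sufficiently close triple has a solution near $\theta^0$, obtained by a small correction of $\alpha^0$. This solution lies inside $\Sigma$, and exchanging two of its neurons gives a solution outside. Every path between them meets $\Sigma$. If the path obeys the norm constraints, its residual there is at least $\beta$. ∎

Theorems 3.2 and 3.3 together prove Theorem 3.1.

**Proof of Proposition 3.4.** Every solution satisfies

$$1=\mathbf 1^\top y=\sum_i\alpha_i\frac{\|W_i\|_1}{\sqrt2}\le\sum_i|\alpha_i|\,\|W_i\|_2\le\|W\|_F\le\|W\|_{S_p}\le1.$$

Equality holds throughout. Thus $|\alpha_i|=\|W_i\|_2$, and every nonzero column is parallel to $(1,1)$ or $(1,-1)$. Since $p<2$, the equality $\|W\|_F=\|W\|_{S_p}$ forces $W$ to have rank one. Hence the continuous, permutation-invariant function $(WW^\top)_{12}$ takes only the values $\pm\frac12$.

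Both values occur: use the two neurons $(u,1)/\sqrt2$ and $(-u,1)/\sqrt2$, with $u=(1,\pm1)/\sqrt2$. ∎

### A.4 The entrywise constraint

**Proof of Theorem 3.4.** Replacing $(y,\lambda)$ by $(\lambda^2y,1)$ preserves $\lambda^2\Gamma$ and $Z$, so assume $\lambda=1$. Then $Z\subseteq\Pi$. Put $\mu=\min\{m^*/2,\lceil\Gamma\rceil\}$, an integer.

The set $\Pi$ is a projection of a polyhedron. It is nonempty, lies in the nonnegative orthant, and is stable under increasing coordinates. So it is the sum of that orthant and the convex hull of its vertices. Every $z\in Z$ therefore dominates a point of this convex hull, and it also dominates a minimal element of $Z$. One of these two points of $\Pi$ has $\ell_1$ norm at most $\mu$.

*Step 1: reduce the total size of the neurons.* Take a solution of any width. If $\alpha_j\ne0$, increase $|\alpha_j|$ to $1$ while keeping $\alpha_jW_j$ fixed. If $\alpha_j=0$, shrink $W_j$ to zero and then raise $\alpha_j$ to $1$.

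Let $t_i$ and $s_i$ count the neurons with pattern $D_i$ and output weight $+1$ and $-1$, respectively. Summing the columns within each group shows that $(t,s)\in Z$. Choose $(a,b)\in\Pi$ with $(a,b)\le(t,s)$ and $\|(a,b)\|_1\le\mu$, and let $u_i,v_i$ be its witnesses. The witness of an empty group is zero.

Move all columns simultaneously along straight lines, sending those of the $i$-th positive group to $u_i/t_i$ and those of the $i$-th negative group to $v_i/s_i$. Each column stays in its convex set $C_i\cap[-1,1]^d$. The output is affine along this path and equals $y$ at both ends, so the path consists of solutions. At its end, $\sum_j\|W_j\|_\infty\le\mu$.

Finally, shrink $\alpha_j$ to zero if $W_j=0$, and rescale every other neuron until $|\alpha_j|=\|W_j\|_\infty$. The nonzero neurons now have the form $\sqrt{c_j}\,\xi_j$, where

$$\xi_j=(w_j,\omega_j),\qquad\|w_j\|_\infty=|\omega_j|=1,\qquad0<c_j\le1,\qquad\sum_jc_j\le\mu.$$

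*Step 2: walk along edges.* Apply Step 1 to two solutions of width $m\ge n+\mu$, and list all the resulting $\xi_j$ together. Both networks realize points of

$$\mathcal P=\Big\{c\in[0,1]^J:\sum_jc_j\omega_j(Xw_j)_+=y\Big\}.$$

We count supports as in the Shapley–Folkman lemma. Suppose that $c$ lies on a face of dimension $e$ and that $\sum_jc_j\le\mu$. By (1), at most $n+e$ of its coordinates are fractional. If any is fractional, at most $\mu-1$ coordinates equal $1$. If none is, the support has size at most $\mu$. In both cases

$$|\operatorname{supp}c|\le n+\mu+e-1.\tag{11}$$

Fix a vertex $c^*$ minimizing $\sum_jc_j$ on $\mathcal P$. From either starting point, move in a straight line to a vertex minimizing this sum on the face where the currently zero coordinates stay zero. This uses no new neuron. Then follow edges to $c^*$ without increasing the sum, by (F1).

By (11), the support has size at most $m$ along these edges and at most $m-1$ at $c^*$. Lemma 3.1 joins both networks to the same realization of $c^*$. Along the way the output is $y$ and all entries stay in $[-1,1]$. This proves path-connectivity.

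For nonemptiness, split the neurons of any interpolating network into enough small copies to satisfy the constraint. Apply Step 1 and form $\mathcal P$ from this one solution. By (11), $c^*$ has a realization of width $m$. ∎

**Proof of Proposition 3.5.** i) For an integer $g\ge1$, take $X=(1,-1)^\top$, $y=(g-\frac12,\frac12)$ and $\lambda=1$. The polyhedron $\Pi$ has a single vertex, whose nonzero coordinates are $y_1$ and $y_2$. So $\Gamma=g$.

A solution needs at least $g$ neurons with $W_j>0$ and at least one with $W_j<0$, and these numbers suffice. At width $g+1$, the position of the unique negative $W_j$ is therefore locally constant on the solution set. A permutation changes this position, so the set is disconnected.

ii) Take $x_j=(j,1)$ and $y_j=\sum_{i=2}^{n-1}(-1)^i(j-i)_+$. For small $\lambda$, there is a solution of width $n-2$, and $\lambda^2\Gamma\le1$. For $2\le j\le n-1$, put

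$$\delta_j(w)=(x_{j-1}^\top w)_+-2(x_j^\top w)_++(x_{j+1}^\top w)_+\ge0.$$

This is positive only if $t\mapsto(w_1t+w_2)_+$ has its kink in $(j-1,j+1)$. So it is positive for at most two indices $j$, and these are consecutive.

Say that neuron $i$ *serves* $j$ if $(-1)^j\alpha_i\delta_j(W_i)>0$. A neuron serves at most one index. Every index is served, because $\sum_i\alpha_i\delta_j(W_i)=(-1)^j$. At width $n-2$ this defines a bijection between neurons and indices. It is locally constant and is changed by a permutation, so the set is disconnected.

iii) Take $\lambda=1$, $y=(1,0,0)$ and

$$x_1=(0,1,1/m),\qquad x_2=(1,1,0),\qquad x_3=(-1,1,0).$$

The neuron $((1,1,0),1)$ and two copies of $((1,0,0),-1)$ form a solution of width three. A second solution consists of $m$ copies of $((0,0,1),1)$.

In any solution near the second one, all $\alpha_j$ are positive. The two zero labels then force each column $w$ to satisfy $w_2\le-|w_1|$. So each neuron contributes at most $1/m$ to the first label, with equality only at $((0,0,1),1)$. The second solution is therefore isolated, and $\mathcal O_{\max}(m,1)$ is disconnected. ∎
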